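\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\bzero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bepsilon}{\boldsymbol{\epsilon}}
\newcommand{\htheta}{\hat\theta}
\newcommand{\hSigma}{\hat\Sigma}
\newcommand{\tod}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newtheorem{defi}{\sc Definition}
\newtheorem{theo}{\sc Theorem}
\newtheorem{lemm}{\sc Lemma}
\newtheorem{rema}{\sc Remark}

\title{\bf Empirical Likelihood-Based Fairness Certification:
A Short Proof of the Chi-Squared Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

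\begin{abstract}
A fairness audit asks whether a prediction rule performs differently across
subpopulations. Tang, Xie, Zeng and Zhu address this question with an empirical
likelihood ratio, and their main theorem gives its chi-squared limit. The usual
proof of such a limit locates the origin in a convex hull, and then bounds and
expands an implicitly defined Lagrange multiplier. We give a proof with none of
these steps. The fitted values of one least-squares regression bound the
log-likelihood ratio from both sides, and the theorem then follows from the
central limit theorem and the law of large numbers. Only second moments are
needed. The same calculation gives the Euclidean likelihood version of the
theorem. It also gives the limit when the target of the audit is estimated,
which in general differs from the chi-squared law stated by those authors.
\end{abstract}

\noindent{\it Keywords:} Fairness auditing; Wilks' theorem; Least squares

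\section{Introduction}\label{sec-intro}

Prediction rules used in lending, hiring and criminal justice may serve some
groups worse than others. An auditor who holds only a sample must separate such
disparities from sampling noise. \citet{CherianCandes2024} formulated this task
as inference on group-wise conditional means, and \citet{TangEtAl2026a} proposed
to carry it out by empirical likelihood (EL). Theorem~1 of the latter paper,
which underlies both its certification and its flagging procedures, says that
the EL ratio statistic for $m$ groups is asymptotically $\chi^2_m$ at the true
disparities. This is an instance of the nonparametric Wilks theorem of
\citet{Owen1988,Owen1990}, so a new proof should be compared with the known
proofs of Owen's theorem.

Those proofs follow three routes. Multiplier-based proofs
\citep{Owen1990,Owen2001} show that the origin is interior to the convex hull of
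the estimating functions and express the optimal weights through a Lagrange
multiplier. They then bound the multiplier, linearize its equation, and
substitute the result into a Taylor expansion. \citet{TangEtAl2026a} take this
route. \citet[Section~5]{PengSchick2013} give a deterministic version, in which
an eigenvalue inequality guarantees the hull condition. Dual proofs
\citep[Theorem~2.1 and Remark~2.7]{HjortEtAl2009} write the statistic as the
maximum of a concave function and compare it with the maximum of a quadratic.
They avoid the linearization, but still need the hull condition, the dual
representation and the comparison of the two maxima. Primal proofs work with
the weights. \citet{DuchiEtAl2021} obtain Owen's theorem from uniform expansions
over divergence balls. \citet{Namkoong2026}, whose approach is the closest to
ours, starts from least-squares weights and shows that the cost of moving the
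mean is asymptotically quadratic. These two papers develop a theory for general
divergences and functionals, of which Owen's theorem is a special case.

In this paper, we bound the statistic without studying the optimizer of the EL
problem or of its dual. Regress the constant $1$ on the estimating functions,
and call the fitted values $u_1,\dots,u_n$. The residuals $1-u_i$, once
normalized, are admissible weights and give an upper bound. The numbers $1+u_i$
have mean one under every admissible weighting and give a lower bound. Since
$\sum u_i=\sum u_i^2$, the two bounds agree up to a relative error of order
$\max|u_i|$. The ingredients are classical, and Remark~\ref{rema-credit} credits
them. Our contribution is to pair them so that nothing else is required:

\begin{itemize}
\item \textbf{An explicit inequality:} Lemma~\ref{lemm-main} compares the EL
statistic with a quadratic form, for any sample size and dimension. Its proof
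uses the normal equations and two elementary bounds on the logarithm.

\item \textbf{A shorter proof:} Theorem~1 of \citet{TangEtAl2026a} follows in one
paragraph, without their boundedness assumption. The proof has no separate
convex hull argument, multiplier equation, strong duality, localization or
uniform convergence.

\item \textbf{Companion results:} The Euclidean likelihood limit, their
Theorem~3, takes one further use of the Cauchy--Schwarz inequality. Their
plug-in limit, Theorem~2, is false as stated. We give a counterexample and
derive the correct limit.
\end{itemize}

Section~\ref{sec-setup} fixes the setting, Section~\ref{sec-cert} states the
results, and Section~\ref{sec-conc} concludes. Complete proofs are in the
Supplemental Material that follows the references.

\section{The setup}\label{sec-setup}

The auditor observes $(X_i,Y_i)$, $1\le i\le n$, with common law $P$. A fixed
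prediction rule $h$ is assessed by a real-valued metric $M(h(X),Y)$ against a
target $\theta_P\in\mathbb{R}$. The groups $G_1,\dots,G_m$ are measurable sets of
positive probability. They may overlap, and their number $m$ is fixed. The
following definition is due to \citet{CherianCandes2024}.

\begin{defi}\label{defi1}
The true disparity of group $G_j$ is
\[
\epsilon^*_j=\mathbb{E}_P[M(h(X),Y)\mid (X,Y)\in G_j]-\theta_P,
\]
and $\bepsilon^*=(\epsilon_1^*,\dots,\epsilon_m^*)^\top$.
\end{defi}

\noindent{\bf Notation.}
Put $M_i=M(h(X_i),Y_i)$. The membership vector $\bs_i\in\{0,1\}^m$ has entries
$s_{ij}=\one\{(X_i,Y_i)\in G_j\}$, and $\bpi=\mathbb{E}\,\bs_1$ lists the group
probabilities. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector
or the operator norm of a matrix. Unmarked sums and maxima run over
$1\le i\le n$. By convention, $\log0=-\infty$ and $\inf\emptyset=+\infty$.

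\section{Model fairness certification}\label{sec-cert}

Certification is a test of $H_0:\bepsilon^*=\bzero$ against
$H_1:\bepsilon^*\ne\bzero$. To calibrate it, one needs the limiting law of the
test statistic at $\bepsilon^*$.

\subsection{EL certification}

For a candidate $\bepsilon\in\mathbb{R}^m$, the estimating functions are
\[
\bg_i(\bepsilon;\theta_P)
=\big((M_i-\theta_P-\epsilon_j)\,s_{ij}\big)_{j=1}^m .
\]
By Definition~\ref{defi1}, they have mean zero at $\bepsilon=\bepsilon^*$. Given
any vectors $\bg_1,\dots,\bg_n\in\mathbb{R}^m$, call $p=(p_1,\dots,p_n)$
\emph{admissible} if
\[
p_i\ge0\ \text{ for all } i,\qquad \sum p_i=1,\qquad \sum p_i\bg_i=\bzero,
\]
and define
\begin{equation}\label{eq-ell}
\ell=\inf\Big\{-2\sum\log(np_i)\ \Big|\ p\text{ admissible}\Big\}.
\end{equation}
The EL ratio statistic $\ell_{EL}(\bepsilon;\theta_P)$ is the value of $\ell$ for
$\bg_i=\bg_i(\bepsilon;\theta_P)$.

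We use three of the six conditions of \citet{TangEtAl2026a}, and keep their
labels.
\begin{itemize}
\item[C1.] The observations $(X_i,Y_i)$ are i.i.d.
\item[C5.] The covariance matrix $\Sigma_{EL}$ of $\bg_1(\bepsilon^*;\theta_P)$ is
finite and positive definite.
\item[C6.] The estimator $\htheta$ of the target satisfies
$\sqrt n(\htheta-\theta_P)=n^{-1/2}\sum\psi(X_i,Y_i)+o_P(1)$ for some $\psi$ with
$\mathbb{E}\psi=0$ and $\mathbb{E}\psi^2<\infty$.
\end{itemize}

\begin{rema}
Theorem~1 of \citet{TangEtAl2026a} assumes C1--C5. Conditions C2--C4 bound the
group probabilities and conditional variances from below, and require the metric
and the disparities to be bounded. We do not use them, so Theorem~\ref{theoEL}
below contains that theorem.
\end{rema}

The proof rests on the following deterministic inequality.

\begin{lemm}\label{lemm-main}
Let $\bg_1,\dots,\bg_n\in\mathbb{R}^m$ have average $\bar\bg$, and suppose that
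$\hSigma=n^{-1}\sum\bg_i\bg_i^\top$ is invertible. Put
\[
Q=n\,\bar\bg^\top\hSigma^{-1}\bar\bg,\qquad
u_i=\bar\bg^\top\hSigma^{-1}\bg_i,\qquad
\delta=\max|u_i| .
\]
If $\delta<1$, then $\ell$ in \eqref{eq-ell} is finite and
\begin{equation}\label{eq-main}
|\ell-Q|\le\frac{\delta}{1-\delta}\,Q .
\end{equation}
\end{lemm}

\begin{rema}\label{rema-credit}
The weights proportional to $1-u_i$ are the Euclidean likelihood weights of
\citet{Owen1991}; they are also the least-squares weights of
\citet{Namkoong2026}. The lower bound is weak duality for the dual likelihood
\citep{Mykland1995}, and its derivation by the arithmetic--geometric mean
inequality appears, for example, in \citet[Lemma~A.9]{GaoEtAl2026}. We apply it
at the single point $\hSigma^{-1}\bar\bg$, which is the familiar approximation to
Owen's multiplier and the first Newton step for the dual problem. Reading a
feasible point off a Newton step is a standard device of interior-point methods
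\citep[Chapter~11]{BoydVandenberghe2004}, and \citet{Owen2013} applied the
related theory of self-concordance to the computation of EL.
\end{rema}

\begin{rema}
The condition $\lambda_{\min}(\hSigma)>5\|\bar\bg\|\max\|\bg_i\|$ of
\citet{PengSchick2013} implies $\delta<1/5$. The threshold $1$ in
Lemma~\ref{lemm-main} cannot be raised: if $m=1$ and every $\bg_i$ equals $1$,
then $\delta=1$ and $\ell=\infty$.
\end{rema}

At the true disparity, $Q$ is asymptotically chi-squared and $\delta$ tends to
zero in probability. This gives the main result.

\begin{theo}\label{theoEL}
Under C1 and C5,
\[
\ell_{EL}(\bepsilon^*;\theta_P)\tod\chi^2_m\quad\text{as}\quad n\to\infty .
\]
\end{theo}

Thus, if $z_\alpha(m)$ is the $(1-\alpha)$-quantile of $\chi^2_m$, the set
$\{\bepsilon:\ell_{EL}(\bepsilon;\theta_P)\le z_\alpha(m)\}$ contains
$\bepsilon^*$ with probability tending to $1-\alpha$.

Since Lemma~\ref{lemm-main} makes no assumption on how the vectors arise, it also
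applies when $\theta_P$ is replaced by an estimator. The resulting limit has the
form known from the general plug-in theory of \citet{HjortEtAl2009}.

\begin{theo}\label{theoPI}
Assume C1, C5 and C6, and let $V$ be the covariance matrix of
$\bg_1(\bepsilon^*;\theta_P)-\psi(X_1,Y_1)\bpi$. With $W\sim N(\bzero,V)$,
\[
\ell_{EL}(\bepsilon^*;\htheta)\tod W^\top\Sigma_{EL}^{-1}W
\quad\text{as}\quad n\to\infty .
\]
\end{theo}

\begin{rema}\label{rema-counter}
Theorem~2 of \citet{TangEtAl2026a} asserts the limit $\chi^2_m$ under C1--C6. For a
counterexample, take $m=1$, and let $M_i$ and $s_i=s_{i1}$ be independent
Bernoulli$(1/2)$ variables. With $\theta_P=1/2$, conditions C1--C5 hold,
$\epsilon_1^*=0$ and $\Sigma_{EL}=1/8$.

If $\htheta$ is the average of all the $M_i$, then C6 holds with
$\psi(X_i,Y_i)=M_i-1/2$. Hence $V=\mathbb{E}[(M_1-1/2)^2(s_1-1/2)^2]=1/16$, and the
limit is $\frac12\chi^2_1$. If $\htheta$ is the average of the $M_i$ outside
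$G_1$, then C6 holds with $\psi(X_i,Y_i)=2(M_i-1/2)(1-s_i)$. Hence
$V=\mathbb{E}[(M_1-1/2)^2(2s_1-1)^2]=1/4$, and the limit is $2\chi^2_1$. In the
second case, a nominal $5\%$ test has asymptotic size about $16.6\%$.

Their proof treats $n^{-1/2}(\htheta-\theta_P)\sum\bs_i$ as negligible. This term
is negligible when $\htheta-\theta_P=o_P(n^{-1/2})$; then $\psi=0$ and the limit is
$\chi^2_m$. The later paper of \citet{TangEtAl2026b} imposes a condition of this
kind.
\end{rema}

\subsection{EEL certification}

Empirical Euclidean likelihood (EEL; \citealp{Owen1991,Luo1994}) measures the
distance from uniform weights by a sum of squares. For
$\bg_i=\bg_i(\bepsilon;\theta_P)$, its statistic is
\[
\ell_{EEL}(\bepsilon)=\inf\Big\{\sum(np_i-1)^2\ \Big|\ p\text{ admissible}\Big\}.
\]
This is the scaling used in the proof of Theorem~3 of \citet{TangEtAl2026a}; the
definition in their main text omits a factor $n^2$. The weights that give the
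upper bound in Lemma~\ref{lemm-main} solve this problem exactly, including the
constraints $p_i\ge0$.

\begin{theo}\label{theoEEL}
Under C1 and C5,
\[
\ell_{EEL}(\bepsilon^*)\tod\chi^2_m\quad\text{as}\quad n\to\infty .
\]
\end{theo}

\section{Concluding remarks}\label{sec-conc}

The chi-squared calibration of an EL audit follows from one inequality and the
classical limit theorems for sample means. The proof of Theorem~\ref{theoEL} uses
only that the vectors $\bg_i$ are i.i.d.\ with mean zero and a finite, positive
definite covariance matrix. It therefore proves Owen's theorem for a
multivariate mean as well. For auditors, the practical caution is that a target
estimated from the audit sample generally changes the critical value, as
Theorem~\ref{theoPI} describes.

\newpage
\begin{center}
{\Large\bfseries SUPPLEMENTAL MATERIAL}
\end{center}
\appendix

\section{Proof of Theorems in Section \ref{sec-cert}}

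\subsection{Proof of Theorem \ref{theoEL}}

\noindent{\bf Proof of Lemma \ref{lemm-main}.}
The definition of $u_i$ gives
$\sum u_i\bg_i=n\hSigma\hSigma^{-1}\bar\bg=\sum\bg_i$. Multiplying on the left by
$\bar\bg^\top\hSigma^{-1}$ gives $\sum u_i^2=\sum u_i=Q$. For $|x|\le\delta$,
\[
x-\log(1+x)=x^2\int_0^1\frac{t\,dt}{1+tx}\le\frac{x^2}{2(1-\delta)} .
\]
Summing over $x=u_i$, and separately over $x=-u_i$, we get
\begin{equation}\label{eq-pm}
2\sum\log(1\pm u_i)\ \ge\ \pm2Q-\frac{Q}{1-\delta}.
\end{equation}

{\it Upper bound.} The numbers $1-u_i$ are positive, have sum $n-Q$, and satisfy
$\sum(1-u_i)\bg_i=\bzero$. So the weights $\tilde p_i=(1-u_i)/(n-Q)$ are
admissible. By $n\log(1-Q/n)\le-Q$ and \eqref{eq-pm},
\[
\ell\ \le\ 2n\log(1-Q/n)-2\sum\log(1-u_i)\ \le\ \frac{Q}{1-\delta}
\ =\ Q+\frac{\delta Q}{1-\delta}.
\]

{\it Lower bound.} Let $p$ be admissible, so that $\sum p_iu_i=0$. Since
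$\log x\le x-1$,
\[
\sum\log\{np_i(1+u_i)\}\ \le\ \sum\{np_i(1+u_i)-1\}\ =\ 0 .
\]
This holds for every admissible $p$, so by \eqref{eq-pm},
\[
\ell\ \ge\ 2\sum\log(1+u_i)\ \ge\ 2Q-\frac{Q}{1-\delta}
\ =\ Q-\frac{\delta Q}{1-\delta}. \tag*{$\square$}
\]

\medskip
\noindent{\bf Proof of Theorem \ref{theoEL}.}
The vectors $\bg_i=\bg_i(\bepsilon^*;\theta_P)$ are i.i.d.\ with mean zero and
covariance $\Sigma_{EL}$. With $Z\sim N(\bzero,\Sigma_{EL})$, we have
\begin{equation}\label{eq-three}
\sqrt n\,\bar\bg\tod Z,\qquad \hSigma\pto\Sigma_{EL},\qquad
\max\|\bg_i\|=o_P(\sqrt n).
\end{equation}
The first two statements are the central limit theorem and the law of large
numbers. The third is immediate for a bounded metric. In general, for each
$\eta>0$, the union bound and dominated convergence give
\[
\mathbb{P}\big(\max\|\bg_i\|>\eta\sqrt n\big)
\le\eta^{-2}\,\mathbb{E}\big[\|\bg_1\|^2\one\{\|\bg_1\|>\eta\sqrt n\}\big]\to0 .
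\]
By \eqref{eq-three}, $\hSigma$ is invertible with probability tending to one, and
\begin{equation}\label{eq-Qdelta}
Q\tod Z^\top\Sigma_{EL}^{-1}Z,\qquad
\delta\le\|\hSigma^{-1}\bar\bg\|\max\|\bg_i\|=O_P(n^{-1/2})\,o_P(\sqrt n)=o_P(1).
\end{equation}
Lemma~\ref{lemm-main} now gives $\ell=Q+o_P(1)$. Therefore
$\ell\tod Z^\top\Sigma_{EL}^{-1}Z$, which has the $\chi^2_m$ law. \hfill$\square$

\subsection{Proof of Theorem \ref{theoPI}}

The passage from \eqref{eq-three} to $\ell\tod Z^\top\Sigma_{EL}^{-1}Z$ used neither
independence nor the law of $Z$. It is thus enough to check \eqref{eq-three},
with $W$ in place of $Z$, for the vectors
\[
\hat\bg_i=\bg_i(\bepsilon^*;\htheta)=\bg_i-\Delta\bs_i,
\qquad\text{where}\quad \Delta=\htheta-\theta_P=O_P(n^{-1/2}).
\]
Since $n^{-1}\sum\bs_i\pto\bpi$, condition C6 and the central limit theorem give
\[
n^{-1/2}\sum\hat\bg_i=n^{-1/2}\sum\{\bg_i-\psi(X_i,Y_i)\bpi\}+o_P(1)\tod W .
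\]
Since $\|\bs_i\|\le\sqrt m$, we also have
\[
\Big\|n^{-1}\sum\hat\bg_i\hat\bg_i^\top-n^{-1}\sum\bg_i\bg_i^\top\Big\|
\le2\sqrt m\,|\Delta|\max\|\bg_i\|+m\Delta^2=o_P(1)
\]
and $\max\|\hat\bg_i\|\le\max\|\bg_i\|+\sqrt m\,|\Delta|=o_P(\sqrt n)$.
\hfill$\square$

\subsection{Proof of Theorem \ref{theoEEL}}

Take $\bg_i=\bg_i(\bepsilon^*;\theta_P)$, and work on the event that $\hSigma$ is
invertible and $\delta<1$. By \eqref{eq-Qdelta}, its probability tends to one.
From $\sum u_i^2=\sum u_i=Q$ we get $\sum(1-u_i)^2=n-Q$. For admissible $p$, the
Cauchy--Schwarz inequality then gives
\[
1=\Big\{\sum p_i(1-u_i)\Big\}^2\le(n-Q)\sum p_i^2,
\]
with equality for the admissible weights $\tilde p_i=(1-u_i)/(n-Q)$. Since
$\sum(np_i-1)^2=n^2\sum p_i^2-n$, it follows that
\[
\ell_{EEL}(\bepsilon^*)=\frac{n^2}{n-Q}-n=\frac{Q}{1-Q/n},
\]
which converges in distribution to $\chi^2_m$ by \eqref{eq-Qdelta}.
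\hfill$\square$

\end{document}
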